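# THE PRICE OF HIDDEN EFFORT IN PREDICTION-POWERED TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A provider of automated judgments can improve them by repeating its review, but the buyer sees neither the repetitions nor their outputs. We ask how cheaply the buyer can then test a population win rate while controlling false positives under arbitrary reporting. We determine the order of the minimum cost over all tests and all contracts that settle each item separately. Let $G$ be the price of an expert label measured in reviews, adjusted for the payment cap. For small improvements, one report per item reduces the cost of expert-only testing by a factor of order $\sqrt G$, and $K$ reports reduce it by $G^{K/(K+1)}$. With any number of reports the factor is of order $G/\log^2G$, and we find its leading constant. Contracts that request revisions at random and raise the bonus each time attain these rates. The lower bounds follow from a rent inequality: every review must earn the provider its cost times the largest likelihood ratio reached so far in favor of the truth. A second provider, paid to overturn the first, removes the logarithms.

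## 1 INTRODUCTION

Suppose a laboratory wants to know whether experts prefer a new language model to an old one. Expert labels are expensive, so it hires a review service, audits some of its judgments, and pays a bonus when they match. Anonymous (2027) studies this arrangement for a service with two review procedures. The resulting prediction-powered test is valid however the service reports. Because both procedures have fixed error rates, its cost remains proportional to the price of a gold label.

A service that can run a review once can also run it again. When repetitions have independent errors, about $\log(1/\varepsilon)$ of them give error $\varepsilon$. Nearly perfect judgments are then cheap to produce, and they need few corrective audits. How much of this saving can the laboratory keep when the repetitions are hidden?

The answer depends on how often it may ask about the same item. Write $c$ for the cost of a review, $g$ for the price of a gold label, $\alpha$ for the false-positive level, and $\delta$ for the improvement to be detected. Table 1 summarizes the results for a generous payment cap. The theorems also give the dependence on the cap.

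**Table 1:** Order of the minimum cost, in units of $\log(1/\alpha)/\delta^2$, when $g\ge2c$ and the cap is at least $g$. Every row has a further additive term $g\delta$.

| Design | Cost |
|---|---|
| Gold labels only | $g$ |
| One provider, one report per item | $\sqrt{cg}$ |
| One provider, $K$ reports | $c\,(g/c)^{1/(K+1)}$ |
| One provider, any number of reports | $c\log^2(g/c)$ |
| Two providers | $c$ |

A provider that is wrong with probability $\varepsilon$ gains little from another review. It continues only if about $c/\varepsilon$ is at stake, and it usually wins that stake. Revisions let the buyer offer large stakes rarely. If each revision is requested half as often and carries twice the stake, it adds a constant to the expected payment and a constant to the variance. After about $\log(g/c)$ revisions, buying the gold label is cheaper. Cost is spending per item times variance, which gives the squared logarithm. Our main result is that no exchange with a single provider does better.

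## 2 RELATED WORK

Our starting point is Anonymous (2027), from which we take the testing problem, the payment cap, separate settlement of items, and the robust null. That paper optimizes agreement bonuses for one report and two effort levels. We allow unlimited effort and prove lower bounds over arbitrary messages, audit rules, and payments.

Prediction-powered inference and its e-values correct predictions with audited residuals (Angelopoulos et al., 2023; Csillag et al., 2025), following missing-data methods (Robins et al., 1994). Cost-aware extensions allocate a budget among sources with given prices and accuracies (Angelopoulos et al., 2025; Cowen-Breen et al., 2026; Ham et al., 2026). Our estimator is the randomized telescoping sum of McLeish (2011) and Rhee and Glynn (2015). In multilevel Monte Carlo, a squared logarithm arises when cost grows across levels exactly as fast as variance falls (Giles, 2008). We show that hidden effort forces this borderline case, although the physical cost grows exponentially more slowly. Checking an exactly informed prover with order $1/\delta$ labels is familiar from interactive verification (Goldwasser et al., 2021).

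Bastani and Cachon (2025) and Yin et al. (2026) show that linear accuracy payments must grow like $1/\varepsilon$ to make a person check a suggestion with error $\varepsilon$. Yin et al. avoid this by planting wrong suggestions. In our setting the provider's confidence comes from its own private reviews, which the buyer cannot alter.

Static scoring rules for information acquisition are studied by Neyman et al. (2021) and Papireddygari and Waggoner (2022). Dynamic rents from shirking and misreporting appear in Bergemann and Hege (2005) and Gerardi and Maestri (2012). Li and Libgober (2023) identify Poisson learning environments in which one final report fails to maximize effort, and Gromb and Martimort (2007) compare hiring one expert with hiring two. We quantify the value of additional reports and of a second provider for a statistical test. To our knowledge, the rent inequality and the resulting cost rates are new.

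## 3 PROBLEM FORMULATION

### 3.1 Population and Repeated Review

Items have independent gold labels $Y\sim\mathrm{Bernoulli}(\mu)$, where $\mu\in[a,1-a]$ and $0<a<1/2$. The laboratory, called the principal, tests $H_0:\mu\le1/2$ and needs power when $\mu\ge\mu_+=1/2+\delta$.

The provider may review an item any number of times, including zero, at cost $c>0$ each. Given $Y$, the private outputs $U_1,U_2,\ldots\in\{0,1\}$ are independent, with $\Pr(U_t\ne Y\mid Y)=\eta\in(0,1/2)$. Put

$$\theta=\frac{1-\eta}{\eta},\qquad X_t=\sum_{i\le t}(2U_i-1),\qquad Z_t=(2Y-1)X_t .$$

After $t$ reviews, the likelihood ratio in favor of the true label is $\theta^{Z_t}$.

### 3.2 Contracts and the Provider's Response

A contract $d$ with $K$ reports commits the principal to an exchange about one item. At the start and after each report, the principal draws a move whose law depends on the transcript. The move closes the item, audits it, or requests a report, and it may carry a message. There are at most $K$ requests, and reports and messages come from finite sets. The provider may review as often as it likes before each report.

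An audit, recorded as $A=1$, costs $g$, reveals $Y$, and ends the exchange. The payment $T\in[0,M]$ is a function of the transcript and, after an audit, of $Y$. The item's record is the transcript together with $AY$. Agreement bonuses, scoring rules, and report-dependent audits are special cases.

The same contract applies separately to every item. The provider maximizes $\mathbb E[T-cN]$, where $N$ is its number of reviews. We let it know $\mu$, since its stopping decisions depend on the prior. Participation is automatic because guessing is free.

### 3.3 Error Requirements and Cost

The principal fixes $d$, a sample size $n$, and a possibly randomized test. There are two requirements.

- **Validity.** If $\mu\le1/2$, the rejection probability is at most $\alpha$ under every reporting rule. The rule may depend on the current gold label and all earlier records.
- **Power.** If $\mu\in[\mu_+,1-a]$, the rejection probability is at least $1-\beta$ under every best response.

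Let $k(d)$ be the supremum of $\mathbb E[T+gA]$ over these alternatives and best responses. Write $C_K^\star$ for the infimum of $nk(d)$ over designs with $K$ reports that meet both requirements, and put $C^\star_\infty=\inf_KC^\star_K$. Our lower bounds also hold if the principal may select the best response and needs power only at $\mu_+$.

Define

$$L=\log\frac1\alpha,\qquad \tilde c=c\Big(1+\frac gM\Big),\qquad G=\frac g{\tilde c}.\tag{1}$$

The adjusted cost $\tilde c$ includes the audits needed to deliver bonuses under the cap. Note that $cG\le M$.

We assume $G\ge1$, $\alpha\le(1-\beta)/2$, and $\delta\le\delta_0$, for a sufficiently small $\delta_0=\delta_0(a,\eta)\le1/10$. Unless indicated otherwise, constants denoted by $C$ or hidden in $O$, $\Omega$, and $\asymp$ depend only on $a,\eta,\beta$.

## 4 PREDICTION-POWERED TESTING WITH REVISED REPORTS

### 4.1 Correcting Each Report With the Next

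A *revision contract* has probabilities $1=\pi_1\ge\cdots\ge\pi_{K+1}>0$ and positive stakes $b_1,\ldots,b_K$ with sum at most $M$. The provider first reports $S_1\in\{0,1\}$. After report $j$, the principal continues with probability $\pi_{j+1}/\pi_j$. For $j<K$, continuing means requesting another binary report $S_{j+1}$. For $j=K$, it means buying the gold label and setting $S_{K+1}=Y$.

Payment uses a separate lottery. Let $B$ be the total stake on the reports made. With probability $B/M$, the principal audits and pays $(M/B)\sum_jb_j\mathbf 1\{S_j=Y\}$, summed over those reports. Otherwise it pays nothing. A correct report $j$ is therefore worth $b_j$ in expectation, and

$$k(d)\le\Big(1+\frac gM\Big)\mathbb EB+g\pi_{K+1},\qquad \mathbb EB=\sum_{j\le K}\pi_jb_j.\tag{2}$$

Let $I_j$ indicate that stage $j$ is reached, set $S_0=0$, and define

$$W=\sum_{j=1}^{K+1}\frac{I_j}{\pi_j}(S_j-S_{j-1}),\qquad H=\sum_{j=1}^{K+1}\frac1{\pi_j}.$$

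For $K=1$, $W$ is the usual audit-corrected report. The test rejects when

$$\sum_{i=1}^n\log\{1+\lambda(W_i-1/2)\}\ge L.\tag{3}$$

### 4.2 Choosing the Stakes and Sample Size

Write $\varepsilon_j=\Pr(S_j\ne Y\mid I_j=1)$. Both results below are proved in Appendix A.

**Proposition 4.1 (Validity and power).** *For $0<\lambda<1/H$, test (3) is valid, and*

$$\mathbb E(W-1/2)^2=\frac14+\sum_{j=1}^K\varepsilon_j\Big(\frac1{\pi_{j+1}}-\frac1{\pi_j}\Big).\tag{4}$$

*Suppose (4) is at most $V(\mu-1/2)/\delta$ for every alternative and best response. For any $\zeta\in(0,1/2]$, the power requirement holds with*

$$\lambda=\min\Big\{\frac{(1-\zeta)\delta}V,\frac\zeta H\Big\},\qquad n=\Big\lceil\frac{2(\sqrt L+2/\sqrt\beta)^2}{\lambda\delta}\Big\rceil.\tag{5}$$

Taking $\zeta=1/2$ gives cost $O\big(Lk(d)\{V/\delta^2+H/\delta\}\big)$. It remains to relate errors to stakes. Put

$$c_0=\frac{c}{(1-2\eta)(1-1/\theta)}.$$

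For later use, we allow a stake to depend on the value reported.

**Proposition 4.2 (Stakes and accuracy).** *Suppose a best-responding provider submits a report with stake $b$, while the opposite report has stake $b'$, where $b/c\le(b'/c)^2$. Its posterior probability $\varepsilon$ of being wrong is almost surely at most $Cc/b'$. For every $\gamma>0$, it is at most $(1+\gamma)c_0/b'$ once $b'/c$ is sufficiently large.*

## 5 MINIMUM COST WHEN EFFORT IS HIDDEN

### 5.1 The Rent on Each Review

The provider can replace real reviews with simulated ones. Simulating evidence for the label it already favors is tempting, because the shortcut matters only when that label is wrong. Deterring it at every level of confidence requires the following rent. Define

$$\Lambda_t=\max_{i\le t}\theta^{Z_i},\qquad\mathcal R=\mathbb E\sum_{t=0}^{N-1}\Lambda_t .$$

**Proposition 5.1 (Rent inequality).** *Under any contract and any best response at $\mu\ge1/2$,*

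$$\mathbb E[T-cN]\ge c\,\mathcal R,\qquad M\Pr(A=1)\ge\frac{1-\mu}\mu\,c\,\mathcal R .$$

*Consequently,*

$$\mathbb E[T+gA]\ge\frac{1-\mu}\mu\,\tilde c\,\mathcal R.\tag{6}$$

Appendix B gives the proof. Because $\Lambda_t$ is a running maximum, reviews remain expensive even after contrary evidence has reduced the provider's confidence.

### 5.2 A Fixed Number of Reports

**Theorem 5.2 (Cost with $K$ reports).** *For every $K\ge1$, with constants that may also depend on $K$,*

$$C_K^\star\asymp L\Big\{\frac{\tilde c\,G^{1/(K+1)}}{\delta^2}+\frac g\delta\Big\}.$$

Each additional report improves the exponent. The reason for the lower bound is that $K$ reports and an audit give only $K+1$ steps in which to resolve the label. Some step must be large and therefore expensive, and a dishonest provider can hide its bias in that step. Appendix C constructs this provider.

### 5.3 Any Number of Reports

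**Theorem 5.3 (Cost with one provider).** *We have*

$$C^\star_\infty\asymp L\Big\{\frac{\tilde c\log^2(eG)}{\delta^2}+\frac g\delta\Big\}.$$

*If $\alpha\to0$ and $G\to\infty$ with $\delta G\le1$, then*

$$C^\star_\infty=(1+o(1))\,\frac{2L}{\delta^2}\cdot\frac{\tilde c}{1-\eta}\Big(\frac{\log G}{\log\theta}\Big)^2.\tag{7}$$

*Revision contracts with test (3) attain (7).*

The proof is in Appendix D. The factor multiplying $2L/\delta^2$ is what Anonymous (2027) calls the local cost coefficient; it equals $g/4$ for gold-only testing. Here it is minimized over all contracts, including contracts that change with $\alpha$ and $\delta$.

If the cap is fixed and $g\to\infty$, then $G\to M/c$. For small improvements, one report then leaves a fraction of order $\sqrt{c/M}$ of the gold-only cost. Revisions reduce this fraction to order $(c/M)\log^2(eM/c)$.

### 5.4 A Second Provider

A large reward for correcting a confident judgment is rarely paid, so it is cheap to offer. A single provider could exploit such a reward by making an error on purpose and then correcting it. A second provider has no such opportunity.

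Suppose two providers have conditionally independent reviews and communicate only through the principal. Their total payment is capped by $M$. Power must hold in every equilibrium, and validity must hold even if they collude.

**Theorem 5.4 (Cost with two providers).** *There is a design with two providers whose cost is*

$$O\Big(L\Big\{\frac{\tilde c}{\delta^2}+\frac g\delta\Big\}\Big).$$

*With any number of providers, every valid and powerful design whose expected payments cover review costs has cost $\Omega(L\{c/\delta^2+g/\delta\})$.*

Appendix E gives the proof. When $M\ge g$, we have $\tilde c\le2c$. In that case neither hiring more providers nor observing their effort improves on two providers by more than a constant factor.

## 6 DISCUSSION

When reviews can be repeated, the form of the exchange determines how testing cost grows with the price of gold. Under a generous cap, revisions reduce this growth from a square root to a squared logarithm, and a second provider reduces it to a constant. Validity under arbitrary reporting always requires order $L/\delta$ gold labels.

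Power relies on conditionally independent reviews. Errors shared by all repetitions would limit the savings, although validity would be unaffected. The single-provider lower bounds do not cover contracts that pool payments across items. We have not determined the leading constants for fixed $K$ or for two providers, and we report no experiments.

## SUPPLEMENTARY MATERIAL

Appendix A proves the results of Section 4 and two elementary lower bounds. Appendix B proves the rent inequality. Appendices C, D, and E prove the three theorems.

We call $(U_t)_{t\ge1}$ the *tape* and write $\mathcal F_t$ for its filtration. The *coins* are the randomizations of all parties, which are independent of $Y$ and the tape. Given the coins, $N$ is a stopping time and the transcript is a function of $U_1,\ldots,U_N$.

The walk $Z_t$ steps up with probability $1-\eta$. For an integer $D\ge1$, it ever reaches $-D$ with probability $\theta^{-D}$, and it reaches $D$ in expected time $D/(1-2\eta)$.

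## A PROOFS FOR REPORTING AND TESTING

### A.1 Proof of Proposition 4.1

Summation by parts gives

$$W-Y=\sum_{j=1}^K(Y-S_j)\Big(\frac{I_{j+1}}{\pi_{j+1}}-\frac{I_j}{\pi_j}\Big).$$

Under any reporting rule, term $j$ has mean zero given $Y$ and everything up to report $j$. Its second moment is $\varepsilon_j(1/\pi_{j+1}-1/\pi_j)$. Orthogonality and $(Y-1/2)^2=1/4$ give (4).

Also, $W$ has mean $\mu$ given earlier records, and $|W-1/2|\le H$. Under the null, the factors $1+\lambda(W_i-1/2)$ are therefore positive and their product has mean at most one. Markov's inequality gives validity.

For power, put $\Delta=\mu-1/2\ge\delta$. When $|x|\le\zeta$,

$$\log(1+x)\ge x-\frac{x^2}{2(1-\zeta)},\qquad|\log(1+x)|\le\frac{|x|}{1-\zeta}.\tag{8}$$

Each summand in (3) thus has conditional mean at least $\lambda\Delta/2$ and conditional variance at most $2\lambda\Delta$. Let $y=n\lambda\Delta/2$. By (5), $\sqrt y\ge\sqrt L+2/\sqrt\beta$, so $y-L\ge2\sqrt{y/\beta}$. Chebyshev's inequality bounds the nonrejection probability by $4y/(y-L)^2\le\beta$. □

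### A.2 Proof of Proposition 4.2

Consider the following deviation just before the report. The provider runs extra reviews until their net count in favor of the intended report reaches $1$ or $-D$. In the second case it reverses the report. It then discards these reviews and continues with its original strategy. Later requests, messages, and stakes are unaffected.

If the intended report is wrong, it is reversed with probability at least $1-1/\theta$, using at most $D/(1-2\eta)$ reviews on average. If it is right, it is reversed with probability at most $\theta^{-D}$, using at most $1/(1-2\eta)$ reviews on average. The deviation cannot be profitable, so

$$\varepsilon b'(1-1/\theta)\le\theta^{-D}b+\frac{c(1+\varepsilon D)}{1-2\eta}.$$

For $x=b'/c>1$, take $D=\lceil3\log_\theta x\rceil$. Then $\theta^{-D}b\le c/x$, and

$$\varepsilon(b'-c_0D)\le c_0(1+1/x).$$

As $x\to\infty$, $c_0D/b'\to0$. This proves the second claim. The first follows because $\varepsilon\le1$ covers bounded $x$. □

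### A.3 Two Elementary Lower Bounds

Fix a response at $\mu_+$ with record law $p$. If an allowed null has independent records with law $q$, data processing gives

$$nD_{\rm KL}(p\|q)\ge D_{\rm Ber}(1-\beta,\alpha)\ge L/C,\tag{9}$$

where $D_{\rm Ber}$ is the Bernoulli divergence. The last step uses $\alpha\le(1-\beta)/2$.

**Lemma A.1.** *With any number of providers and $N$ reviews in total, every valid and powerful design satisfies, at $\mu_+$,*

$$n\Pr(A=1)\ge\frac L{C\delta},\qquad n\Pr(N\ge1\text{ or }A=1)\ge\frac L{C\delta^2}.$$

*Proof.* Let $Y\sim\mathrm{Bernoulli}(1/2)$. The providers draw $\tilde Y\ge Y$ with mean $\mu_+$ and run their response on reviews simulated from $\tilde Y$. Compare this with the alternative, where we set $\tilde Y=Y$. The transcript and $\tilde Y$ have the same joint law in both cases. An audit adds conditional divergence $\log(2\mu_+)\le2\delta$ when $\tilde Y=1$, and zero otherwise. Now apply (9).

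For the second bound, run the same response at win rate $1/2$. The event $\{N=0,A=0\}$ depends only on the coins, as does the record on that event. Revealing $Y$ on its complement bounds the divergence by $4\delta^2\Pr(N\ge1\text{ or }A=1)$. Apply (9) again. □

## B PROOF OF PROPOSITION 5.1

Let $P_y$ and $\mathbb E_y$ refer to the law of the coins and tape given $Y=y$. Let $T_y$ be the payment that the resulting transcript would receive if the label were $y$. Thus $T_0=T_1$ when $A=0$. A best response has $\mathbb E_yN<\infty$ for both labels, since payments are bounded. Put $\mathcal R_y=\mathbb E_y\sum_{t<N}\Lambda_t$.

For $j\ge0$, let $\sigma_j=\inf\{t\ge0:X_t=j\}$. Let $Q_j$ draw the tape from $P_1$ up to $\sigma_j$ and from $P_0$ afterward. A tape prefix with net count $j$ is $\theta^j$ times as likely under $P_1$ as under $P_0$. Hence the restriction of $P_0$ to $\{\sigma_j<\infty\}$ equals $\theta^{-j}Q_j$. In particular,

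$$u_j=\mathbb E_{Q_j}\big[T_0-c(N-\sigma_j)_+\big]$$

is finite.

*Simulating one block.* Let the provider replace reviews $\sigma_j+1,\ldots,\sigma_{j+1}$ with free draws from $P_1$, and otherwise follow its strategy. If $Y=1$, the tape has its usual law and the provider saves $cn_j$, where

$$n_j=\mathbb E_1[N\wedge\sigma_{j+1}-N\wedge\sigma_j].$$

If $Y=0$, nothing changes on $\{\sigma_j=\infty\}$. On the complement, the measure $\theta^{-j}Q_j$ becomes $\theta^{-j}Q_{j+1}$. The cost up to $\sigma_j$ is unchanged, and the later cost becomes $c(N-\sigma_{j+1})_+$. The expected loss given $Y=0$ is therefore $\theta^{-j}(u_j-u_{j+1})$. Optimality requires

$$u_j-u_{j+1}\ge\frac\mu{1-\mu}\,c\,\theta^jn_j.\tag{10}$$

*The last block.* Choose $J$ with $\mu c>(1-\mu)M\theta^{-J}$. Simulating every review after $\sigma_J$ from $P_1$ saves at least $cP_1(N>\sigma_J)$ when $Y=1$. It loses at most $M\theta^{-J}P_1(N>\sigma_J)$ when $Y=0$. Thus $P_1(N>\sigma_J)=0$, and $u_J=\mathbb E_1T_0$.

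*Summing the blocks.* Given $Y=1$, we have $\Lambda_t=\theta^j$ for $\sigma_j\le t<\sigma_{j+1}$. Summing (10) over $j<J$ gives the first inequality below. Exchanging the labels gives the second:

$$\mathbb E_0[T_0-cN]-\mathbb E_1T_0\ge\frac{\mu c}{1-\mu}\mathcal R_1,\qquad
\mathbb E_1[T_1-cN]-\mathbb E_0T_1\ge\frac{(1-\mu)c}\mu\mathcal R_0 .$$

Weight these by $1-\mu$ and $\mu$. Since payments are nonnegative, their sum gives $\mathbb E[T-cN]\ge c\mathcal R$.

Adding them without weights and using $\mu\ge1/2$ gives

$$\frac{c\mathcal R}\mu\le\mathbb E_1[T_1-T_0]+\mathbb E_0[T_0-T_1]\le M\{P_1(A=1)+P_0(A=1)\}\le\frac{M\Pr(A=1)}{1-\mu}.$$

This is the audit bound. The two bounds together give (6). □

## C PROOF OF THEOREM 5.2

Constants in this appendix may depend on $K$.

### C.1 Upper Bound

Put $R=G^{1/(K+1)}$. If $R<2$, gold-only testing costs $O(gL/\delta^2)$, which suffices.

Otherwise take $\pi_j=R^{1-j}$ and $b_j=cR^j$. The stakes sum to at most $cR^{K+1}=cG\le M$. Proposition 4.2 gives $\varepsilon_j\le CR^{-j}$, so (4) allows $V=O(1)$. By (2), $k(d)\le(K+1)\tilde cR$. Finally, $H\le2R^K$, so $k(d)H=O(g)$. Proposition 4.1 gives the bound.

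### C.2 Lower Bound

Lemma A.1 supplies the term $Lg/\delta$. Put $D=\lfloor(\log_\theta G)/(K+1)\rfloor$. If $\delta>2^{-K}\theta^{-KD}/10$, that term dominates the other up to a constant. We therefore assume

$$2^K\delta\le\theta^{-KD}/10.\tag{11}$$

Fix a contract and a best response at $\mu=\mu_+$. Let $\mathcal H_j$ contain the provider's coins and all reviews and messages up to report $j$. Write $x_j$ for the absolute net review count at that point, and put

$$m_j=\Pr(Y=1\mid\mathcal H_j),\qquad v_j=m_j(1-m_j).$$

Bayes' rule gives $v_j\ge\mu(1-\mu)\theta^{-x_j}\ge\theta^{-x_j}/5$.

Call the request following $\mathcal H_j$ *demanding* if, given $\mathcal H_j$ and that request, the event $x_{j+1}>x_j+D$ has probability above $1/2$. Let $J\le K$ be the first index $j\ge0$ at which the principal closes, audits, or makes a demanding request.

*A null that delays its bias.* Set $\xi_0=\delta$. For $j<J$, define

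$$\xi_{j+1}=\xi_j\,\frac{\mathbf 1\{x_{j+1}\le x_j+D\}}{\Pr(x_{j+1}\le x_j+D\mid\mathcal H_j,\text{request})}.$$

Both $\xi_j$ and $m_j$ are martingales up to $J$, and neither changes at a move of the principal. We have $\xi_J\le2^K\delta$, and $\xi_J>0$ implies $x_J\le KD$. By (11), $\xi_J\le v_J/2$. Thus

$$f=1-\xi_J\frac{Y-m_J}{v_J}\in[1/2,3/2]$$

is a probability density relative to the alternative.

Under the new law, $Y$ has mean $\mathbb E[m_J-\xi_J]=1/2$. On $\{j\le J\}$, the martingale property gives

$$\mathbb E[f\mid Y,\mathcal H_j,\text{next move}]=1-\xi_j\frac{Y-m_j}{v_j},$$

which does not depend on the move. At later moves, $f$ is already determined by $Y$ and the past. Every move of the principal therefore keeps its prescribed conditional law. A provider that sees $Y$ can generate all the remaining conditional laws, so the new law is an allowed null.

*Its divergence.* Enlarge the record by revealing $\mathcal H_J$ and the next move. Unless that move closes the item, also reveal $Y$ and the rest of the exchange. The density of this enlarged record is one on closing and $f$ otherwise. Since $-\log f\le(1-f)+(1-f)^2$,

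$$D_{\rm KL}(p\|q)\le\mathbb E[\xi_J^2/v_J;\text{not closed at }J]
\le5\cdot4^K\delta^2\big\{\theta^{KD}\Pr(A=1)+\mathbb E[\theta^{x_J};\text{demanding}]\big\}.$$

Given the coins and $\mathcal F_t$, the event $Z_t=|X_t|$ has probability at least $2/5$. After a demanding request, with probability above $1/2$ some review is bought while $|X_t|=x_J+D$. Hence

$$\mathcal R\ge\frac25\,\mathbb E\sum_{t<N}\theta^{|X_t|}\ge\frac{\theta^D}5\,\mathbb E[\theta^{x_J};\text{demanding}].$$

Using (6) and $g\Pr(A=1)\le k(d)$, we obtain

$$D_{\rm KL}(p\|q)\le C\delta^2k(d)\Big\{\frac{\theta^{KD}}g+\frac{\theta^{-D}}{\tilde c}\Big\}\le\frac{C\delta^2k(d)}{\tilde c\,G^{1/(K+1)}}.$$

Inequality (9) completes the proof. □

## D PROOF OF THEOREM 5.3

### D.1 Upper Bound Up to Constants

For $G<4$, use gold labels only. Otherwise let $K$ be the largest integer with $K2^{K+1}\le G$, and take $\pi_j=2^{1-j}$ and $b_j=c2^j$. The stakes respect the cap. By (2) and the choice of $K$,

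$$k(d)\le2K\tilde c+g2^{-K}\le2g2^{-K}\le8(K+1)\tilde c .$$

Proposition 4.2 and (4) allow $V=O(K)$, and $H\le2^{K+1}$. Thus $k(d)V=O(\tilde c\log^2G)$ and $k(d)H\le4g$. Apply Proposition 4.1.

### D.2 Attaining the Leading Constant

Fix $\gamma>0$ and an integer $h$ that is sufficiently large in terms of $\gamma$. Constants in this subsection may depend on both. Put

$$\pi_j=\theta^{1-j},\qquad B_j=(1+\gamma)^3c_0\theta^{h+j-1}.$$

Let $K$ be the largest integer with $\sum_{j\le K}B_j\le cG$, so that $K=\log_\theta G+O(1)$. Exactly $j$ reports are requested with probability $q_j$, where $q_j=\pi_j-\pi_{j+1}$ for $j<K$ and $q_K=\pi_K$. Use stakes $b_j=q_jB_j/\pi_j\le B_j$.

*The response.* A strategy specifies reports $S_j$ and cumulative review counts $N_1\le\cdots\le N_K$, independently of the continuation coins. Its payoff is

$$\sum_{j\le K}q_j\{B_j\Pr(S_j=Y)-c\,\mathbb EN_j\}.\tag{12}$$

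Each bracket is the payoff of a Bayes sequential test. With bounded rewards and a positive cost per observation, it is optimal to stop the first time the immediate reward equals the value function (Arrow et al., 1949). The value function divided by $B_j$ is nondecreasing in $B_j$, so these stopping regions shrink as $j$ grows. The resulting stopping times are ordered, and one strategy maximizes all the brackets. Every best response must therefore maximize each bracket separately.

Apply Proposition 4.2 to a single report with stake $B_j$. For large $h$, the posterior odds that $S_j$ is wrong are at most $(1+\gamma)^{-1}\theta^{-(h+j-1)}$. These odds have the form $\{\mu/(1-\mu)\}^{\pm1}\theta^{-i}$ for an integer $i$. If $\mu/(1-\mu)<1+\gamma$, this forces $i\ge h+j$, and hence

$$\varepsilon_j\le(1+\gamma)\theta^{-h-j}.$$

For larger $\mu$, the same bound holds with an extra factor $\theta$.

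*The cost.* In the first case, (4) is at most

$$V=\tfrac14+(1+\gamma)K(1-1/\theta)\theta^{-h}.$$

In the second case it is at most $\theta V$, which is below $V(\mu-1/2)/\delta$ once $\delta\le1/G$ is small. Proposition 4.1 therefore applies with this $V$. Also,

$$\mathbb EB=\sum_jq_jB_j=(1+\gamma)^3c_0\theta^h\{(K-1)(1-1/\theta)+1\},\qquad g\pi_{K+1}=O(\tilde c).$$

Since $c_0(1-1/\theta)^2=c/(1-\eta)$, inequality (2) gives

$$k(d)V\le(1+o(1))(1+\gamma)^4\frac{\tilde cK^2}{1-\eta}.$$

Finally, $\delta H=O(\delta G)=O(1)$ and $V\to\infty$. For fixed $\zeta$, (5) eventually selects $\lambda=(1-\zeta)\delta/V$, so $n\sim2LV/\{(1-\zeta)\delta^2\}$. Letting $\gamma,\zeta\downarrow0$ proves the upper bound in (7).

### D.3 A Bound for Stopping Rules

In the rest of this appendix, $m_t=\Pr(Y=1\mid\mathcal F_t)$ and $v_t=m_t(1-m_t)$. For $z\ge1$, define

$$w_i=\min\Big\{\frac{\theta^i}{1-2\eta},\ z(1-1/\theta)\theta^{-i}\Big\},\qquad\Phi(z)=\sum_{i\ge0}w_i .$$

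The two entries of the minimum have product $z/(1-\eta)$. Writing $z=y^2$, we therefore have

$$\frac{w_i}{y}=(1-\eta)^{-1/2}\,e^{-|\log(y/y_i)|},$$

where $y_i=y_0\theta^i$ and $y_0$ depends only on $\eta$. As functions of $\log y$, these terms have centers spaced $\log\theta$ apart, exponential tails, and integral $2/\sqrt{1-\eta}$. It follows that $\Phi(z)\le C\sqrt z$ and

$$\int_{y'}^{y''}\frac{\Phi(y^2)}{y^2}\,dy=\frac{2\log(y''/y')}{\sqrt{1-\eta}\,\log\theta}+O(1),\qquad1\le y'\le y''.\tag{13}$$

**Lemma D.1.** *For each $\gamma\in(0,1/2]$ there is $z_0\ge1$ with the following property. Let $1/2\le\mu\le1/2+\gamma/8$ and $z_0\le z\le G^2/z_0$. For every almost surely finite stopping time $\tau$ of the tape and every $E\in\mathcal F_\tau$,*

$$\mathbb E\sum_{t<\tau}\Lambda_t+\gamma G\Pr(E)+z\,\mathbb E[v_\tau;E^c]\ge\frac{1-\gamma}{1+\gamma}\,\Phi(z).\tag{14}$$

*Proof.* Let $Z_t^*=\max_{i\le t}Z_i$. We use a potential of the type introduced by Azéma and Yor (1979):

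$$\Psi_t=\sum_{i\ge Z_t^*}w_i+(Z_t^*-Z_t)\,w_{Z_t^*}.$$

It starts at $\Phi(z)$, falls by $w_{Z^*_t}$ at an up step, and rises by $w_{Z^*_t}$ at a down step. Given $Y$ and $\mathcal F_t$, its expected decrease is $(1-2\eta)w_{Z_t^*}\le\Lambda_t$.

Let $D_i$ be the largest value of $Z_t^*-Z_t$ while $Z_t^*=i$. Then $\Pr(D_i\ge l)\le\theta^{-l}$ and $\sup_t\Psi_t\le\Phi(z)+\sum_iw_iD_i$. Minkowski's inequality gives $\|\sup_t\Psi_t\|_2\le C\Phi(z)$. Optional stopping therefore yields

$$\mathbb E\sum_{t<\tau}\Lambda_t\ge\Phi(z)-\mathbb E\Psi_\tau.\tag{15}$$

Bayes' rule gives $v_t=\mu(1-\mu)\theta^{X_t}/(\mu\theta^{X_t}+1-\mu)^2$. Since $\mu/(1-\mu)\le1+2\gamma/3$, there is $h=h(\gamma)\ge1$ such that $\theta^{-|X_t|}\le(1+\gamma)v_t$ whenever $|X_t|\ge h$.

Put $\mathcal B=E\cup\{Z_\tau<h\}$. Outside $\mathcal B$, with $l=Z^*_\tau-Z_\tau$,

$$\Psi_\tau\le z\theta^{-Z_\tau^*}\{1+l(1-1/\theta)\}\le z\theta^{-Z_\tau}\le(1+\gamma)zv_\tau .$$

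It remains to control $\mathcal B$. We may assume that the left side of (14) is at most $\Phi(z)\le C\sqrt z$. Then

$$\Pr(E)\le\frac C{\gamma\sqrt{z_0}},\qquad\mathbb E[v_\tau;E^c]\le\frac C{\sqrt{z_0}}.$$

Moreover, $\Pr(Z_\tau<h\mid\mathcal F_\tau)\le C_\gamma v_\tau$. Indeed, if $|X_\tau|<h$, then $v_\tau\ge\theta^{-h}/5$. Otherwise $Z_\tau<h$ means that the count favors the wrong label, which has conditional probability at most $Cv_\tau$.

Hence $\Pr(\mathcal B)\le C_\gamma/\sqrt{z_0}$. For large $z_0$, the Cauchy–Schwarz inequality gives $\mathbb E[\Psi_\tau;\mathcal B]\le\gamma\Phi(z)$. Substituting both bounds into (15) proves (14). □

### D.4 A Null Law for Any Contract

Fix $\gamma\in(0,1/2]$ and suppose $\delta\le\gamma/8$. Take any valid and powerful design and any best response at $\mu=\mu_+$. Let $\nu=N$ if the item is closed, and let $\nu=\infty$ if it is audited. Define

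$$p_t=\Pr(\nu>t\mid\text{tape}),\qquad\Delta_t=m_{t+1}-m_t,\qquad V(s)=\sum_{t\ge0}\mathbb E\frac{\Delta_t^2}{\max\{p_t,s\}}.$$

The sequence $p_t$ is nonincreasing and adapted to $\mathcal F_t$. Since $m_t\to Y$ almost surely, $\sum_t\mathbb E\Delta_t^2=\mu(1-\mu)\ge1/5$.

For any adapted nondecreasing sequence $\kappa_t\in[0,\gamma]$, consider the martingale

$$f_t=1-\sum_{i<t}\kappa_i\Delta_i=1-\sum_{i<t}(\kappa_i-\kappa_{i-1})(m_t-m_i),\qquad\kappa_{-1}=0 .$$

The second form shows that $|f_t-1|\le\gamma$. Reweight the joint law of $Y$ and the tape by $f_\infty$, leaving the coins independent. The mean of $Y$ becomes $\mu-\sum_t\mathbb E[\kappa_t\Delta_t^2]$. If this equals $1/2$, we obtain an allowed null: the provider sees $Y$, draws a tape from the new conditional law, and runs the same response.

The record is a function of the coins and the tape up to $\nu$, because the whole tape determines $Y$. This enlarged record has density $f_\nu$, and

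$$\mathbb E(f_\nu-1)^2=\sum_t\mathbb E[p_t\kappa_t^2\Delta_t^2].\tag{16}$$

The function $sV(s)$ is continuous on $(0,1]$ and exceeds $\delta/\gamma$ at $s=1$. Its limit at zero is $\sum_t\mathbb E[\Delta_t^2;p_t=0]$. If that limit were at least $\delta/\gamma$, taking $\kappa_t$ proportional to $\mathbf 1\{p_t=0\}$ would give a null with $f_\nu=1$. No test could then meet both requirements. Thus some $s\in(0,1)$ satisfies

$$\gamma sV(s)=\delta.\tag{17}$$

Write $V=V(s)$ and take $\kappa_t=\gamma s/\max\{p_t,s\}$. By (17), the new mean is $1/2$, and (16) is at most $\delta^2/V$.

Let $\ell=-\sum_{i\le n}\log f_{\nu,i}$, summed over the items, and put $x=n\delta^2/V$. By (8), under the alternative, $\ell$ has mean at most $x/\{2(1-\gamma)\}$ and variance at most $4x$. Inequality (9) gives $x\ge L/C$.

For the leading constant, a change of measure gives $1-\beta\le\Pr(\ell>t)+\alpha e^t$ for every $t$. Take $t=x/\{2(1-\gamma)\}+\sqrt{8x/(1-\beta)}$. Chebyshev's inequality then gives $t\ge L+\log\{(1-\beta)/2\}$. Hence, uniformly over designs,

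$$n\ge\frac{LV}{C\delta^2},\qquad\text{and}\qquad n\ge(1-\gamma-o(1))\frac{2LV}{\delta^2}\quad\text{as }\alpha\to0.\tag{18}$$

### D.5 Decomposing the Contract Into Stopping Rules

Put $u=\mathcal R+\gamma G\Pr(A=1)$. By (6),

$$\tilde c\,u\le(1+2\gamma)k(d).\tag{19}$$

We now bound $F=uV$ from below.

Let $r_t=\Pr(N\le t,A=1\mid\text{tape})$. This sequence is adapted and nondecreasing, and $r_t\le p_{t'}$ for all $t,t'$. For $\rho\in(0,1)$, let $\tau_\rho$ be the first time that $r_t\ge\rho$ or $p_t<\rho$. On any tape, at most one of these conditions ever holds. Let $E_\rho$ be the event that the first one does.

We have $\{\tau_\rho>t\}=\{r_t<\rho\le p_t\}$, and $p_t-r_t=\Pr(N>t\mid\text{tape})$. Thus $\tau_\rho$ is almost surely finite for almost every $\rho$, and

$$u=\int_0^1\Big\{\mathbb E\sum_{t<\tau_\rho}\Lambda_t+\gamma G\Pr(E_\rho)\Big\}\,d\rho .$$

Next, $1/\max\{p_t,s\}=1+\int_s^1\mathbf 1\{p_t<\rho\}\rho^{-2}\,d\rho$. The squared increments $\Delta_t^2$ from a stopping time $\tau$ onward have conditional expected sum $v_\tau$. Therefore

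$$V=\mu(1-\mu)+\int_s^1\mathbb E[v_{\tau_\rho};E_\rho^c]\,\frac{d\rho}{\rho^2}.$$

Add $u/V$ times the second identity to the first. Apply Lemma D.1 with $z=u/(V\rho^2)$ wherever $z$ is in its range, and substitute $y=\sqrt z$. If $y'\le y''$, where

$$y'=\max\big\{\sqrt{z_0},\sqrt{u/V}\big\},\qquad y''=\min\Big\{\frac G{\sqrt{z_0}},\frac{\sqrt{u/V}}s\Big\},$$

this gives

$$2\sqrt F\ge\frac{1-\gamma}{1+\gamma}\int_{y'}^{y''}\frac{\Phi(y^2)}{y^2}\,dy.\tag{20}$$

To estimate the limits, note that $V\ge1/(5\max\{p_0,s\})$. Since $sV=\delta/\gamma\le1/8$, we must have $p_0>s$. Also $u\ge\gamma\Pr(N\ge1\text{ or }A=1)=\gamma p_0$. Hence $F\ge\gamma/5$. Furthermore,

$$\sqrt{u/V}=\frac{\sqrt F}V\le5\sqrt F,\qquad\frac{\sqrt{u/V}}s=\frac{\gamma\sqrt F}\delta .$$

With $G'=\min\{G,1/\delta\}$, it follows that $y'\le C_\gamma(1+\sqrt F)$ and $y''\ge G'/C_\gamma$. Equations (13) and (20) give

$$\sqrt F\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{\log G'-\log(1+\sqrt F)}{\sqrt{1-\eta}\,\log\theta}-C_\gamma .$$

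This also holds when $y'>y''$, because the right side is then negative for a suitable $C_\gamma$. Consequently, uniformly over designs as $G'\to\infty$,

$$F\ge\Big\{\Big(\frac{1-\gamma}{1+\gamma}\Big)^2-o(1)\Big\}\frac{\log^2G'}{(1-\eta)\log^2\theta}.\tag{21}$$

### D.6 Completing the Lower Bound

If $\delta G\le1$, then $G'=G$. Combine (18), (19), and (21), and let $\gamma\downarrow0$. This proves the lower bound in (7).

For the bound up to constants, fix $\gamma=1/2$. The same inequalities give $nk(d)=\Omega(L\tilde c\log^2G'/\delta^2)$ whenever $G'$ exceeds some constant $G_0\ge2$. Choose $\delta_0<\min\{1/G_0,1/16\}$. Lemma A.1 supplies the term $Lg/\delta$ throughout. The other term follows in three cases.

- If $G\le G_0$, then (6) gives $k(d)=\Omega(\tilde c\Pr(N\ge1\text{ or }A=1))$, and the second bound in Lemma A.1 suffices.
- If $G_0<G\le\delta^{-2}$, then $\log G'\ge\frac12\log G$.
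- If $G>\delta^{-2}$, then $g/\delta\ge\tilde c\sqrt G/\delta^2$, so the gold term dominates. □

## E PROOF OF THEOREM 5.4

### E.1 The Contract

For $G<32$, use gold labels only. Otherwise let $K$ be the largest integer with $2\cdot16^K\le G$. Take $\pi_j=8^{1-j}$ for $j\le K$, and $\pi_{K+1}=16^{-K}$.

At stage $j$, the first provider reports with stake $c4^j$. The second provider sees this report and submits $S_j$. Its stake is $c4^j$ if it agrees and $c16^j$ if it disagrees. The first provider never sees the second provider's reports.

The total stake $B$ is at most $c\sum_{j\le K}(4^j+16^j)\le2c\,16^K\le M$. Use the lottery of Section 4.1 with this total, paying each provider for its own correct reports. Test (3) uses the reports $S_j$. The proof of Proposition 4.1 applies unchanged.

The first provider's expected payoff does not depend on the second provider's strategy. An equilibrium therefore consists of a best response by the first provider and a best response to it by the second. Neither provider's reports affect its own later information or stakes, so Proposition 4.2 applies to both.

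### E.2 Errors and Cost

Condition on reaching stage $j$. The first provider is wrong with probability at most $C4^{-j}$. The second provider's posterior error is at most $C16^{-j}$ when it agrees, and at most $C4^{-j}$ when it disagrees.

Let $\omega_j$ be the probability of disagreement. In every disagreement one provider is wrong, so

$$\omega_j\le C4^{-j}+C4^{-j}\omega_j\le2C4^{-j}.$$

It follows that

$$\varepsilon_j\le C16^{-j}+C4^{-j}\omega_j=O(16^{-j}).$$

Equation (4) now allows $V=O(1+\sum_j2^{-j})=O(1)$. The expected total stake satisfies

$$\mathbb EB\le c\sum_{j\le K}8^{1-j}\big(2\cdot4^j+16^j\omega_j\big)=O(c).$$

The inequality in (2) gives $k(d)=O(\tilde c+g16^{-K})=O(\tilde c)$. Since $H\le2\cdot16^K\le G$, we also have $k(d)H=O(g)$. Proposition 4.1 proves the upper bound.

### E.3 Lower Bound

Suppose expected payments cover review costs. This holds in any equilibrium, because each provider can secure a nonnegative payoff by guessing. Then $k(d)\ge c\,\mathbb EN+g\Pr(A=1)$. Since $g\ge c$, this is at least both $g\Pr(A=1)$ and $c\Pr(N\ge1\text{ or }A=1)$. Lemma A.1 completes the proof. □
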